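# Two Rounds of Dominance Suffice, and One Does Not, in Finite Stochastic Dynamic Systems with Independent Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Kumar proposed a welfare maximizing mechanism for Linear-Quadratic-Gaussian (LQG) agents whose rationality is defined by a recursion with one level for each time instant. For general stochastic dynamic systems, they conjectured that dominance of truth-telling is out of reach. This paper determines how many rounds of elimination of dominated strategies such systems require. We assume quasi-linear utilities, independent agents with known noise distributions, and finitely many controls. Strategies are compared by their ex-ante expected net utility.

One round is not enough. In an example with two agents and two time instants, every finite mechanism has undominated strategies that forfeit all gains from trade.

Two rounds are enough, for any horizon and any number of agents. If the noises take finitely many values, there is a finite randomized mechanism in which every profile surviving two rounds of strict dominance is truthful and exactly welfare optimal. System parameters may be private, with a known finite prior.

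For general noises we allow one message before any private observation is made. Two rounds then give exact optimality if utilities are bounded and the optimal control law is unique. They give optimality within any $\varepsilon>0$ if utilities are integrable.

## I. Introduction

An Independent System Operator (ISO) must balance generation and consumption among agents whose states it cannot observe. When there is a single decision to make, Groves payments [2] make truthful bidding a dominant strategy, so the ISO need not know what the agents believe about one another.

This guarantee is lost when states evolve randomly over time. A bid affects the current allocation, other agents see that allocation, and their later bids may respond to it. An agent that expects such a response may prefer to lie.

Ma and Kumar [1] address this difficulty for LQG agents through layered payments. They use a recursive notion of dominance, in which a bid need only be dominant given that everyone is rational at all later times. For general systems they conjecture that no welfare optimal mechanism has dominant strategies, and they suggest that an equilibrium guarantee is the most that can be obtained. They make a similar conjecture for unknown system parameters.

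Their recursion raises a quantitative question: how many levels of reasoning about rationality does welfare optimality require? We count rounds of elimination of strictly dominated strategies, and obtain three results for independent agents and finitely many controls.

1. In a small finite system, no finite mechanism guarantees any gain from trade after one round, and no mechanism with dominant strategies produces any (Theorem 1).
2. If the ISO can collect one message before private observations begin, two rounds guarantee welfare within $\varepsilon$ of the optimum for arbitrary dynamics with integrable utilities. They guarantee the exact optimum if utilities are bounded and the optimal law is unique (Theorem 2).
3. If the noises take finitely many values, two rounds guarantee the exact optimum in a finite mechanism. Neither the early message nor uniqueness is needed (Theorem 3).

For finite systems and finite mechanisms, the worst-case answer is therefore exactly two.

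The construction lets an agent describe a plan to lie instead of carrying it out. The ISO then replaces that agent by a *proxy*, which bids truthfully for simulated noise. From this run the ISO computes an unbiased estimate of what the plan would have earned, and pays it with a bonus. Describing the plan is thus strictly better than executing it, whatever the others do. To the others, a proxy is statistically identical to a truthful agent. After one round, every agent therefore faces truthful behavior, against which the bonus is too small to make any plan worthwhile.

Our notion of rationality is not the one in [1]. Its depth does not grow with the horizon, but it compares complete strategies ex ante and does not assert subgame perfection.

Section II reviews related works, and Section III gives the model. Section IV proves the lower bound. Section V constructs the mechanisms and treats budget balance and individual rationality. Section VI concludes.

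## II. Related Works

Bergemann and Välimäki [3] and Athey and Segal [4] make efficient truthful play an equilibrium in general dynamic environments. Csóka [5] shows that iterated weak dominance can eliminate every efficient profile of the balanced mechanism of [4]. He gives another mechanism, whose truthful equilibrium guarantees each agent its expected payoff. Penta [6] obtains full dynamic implementation for all models of beliefs, under single crossing and a contraction condition. Satchidanandan and Dahleh [7] obtain a weakened form of dominance by testing reports statistically over infinitely many repetitions of a two-stage game.

For static problems, Abreu and Matsushima [8] obtain approximate implementation by many rounds of dominance. Arya et al. [9] obtain it in two rounds for separable environments. Börgers and Li [10] study mechanisms that need only first-order belief in rationality, and characterize them on rich domains of utilities and beliefs.

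Several of our ingredients are known:

- The base payments are expected externalities, as in d'Aspremont and Gérard-Varet [11], with an entropy term as in Huang and Kannan [12].
- Auxiliary messages that reward an agent when others misreport appear in Mookherjee and Reichelstein [13] and Matsushima [14].
- Hartline and Lucier [15] shield other agents by replacing a report with one of the same distribution.
- Our estimate is an inverse probability weighting [16]. Babaioff et al. [17] use a single randomized run to estimate counterfactual payments.
- The lower bound combines the usual monotonicity argument [18] with an opponent that reacts to earlier play, as in Dobzinski et al. [19].

To our knowledge, no earlier mechanism attains efficiency in a bounded number of rounds of dominance for all finite systems of the kind considered here.

## III. Stochastic Dynamic Systems and Rational Agents

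There are $N$ agents and times $t=0,\dots,T-1$. The state of agent $i$ evolves as
$$x_i(t+1)=g_{i,t}(x_i(t),u_i(t),w_i(t)).$$
The control $u(t)=(u_1(t),\dots,u_N(t))$ lies in a finite set $\mathcal U$ of vectors with $\sum_i u_i(t)=0$, where $|\mathcal U|\ge2$.

At time $t$, agent $i$ privately observes $\omega_i(t)$, where $\omega_i(0)=x_i(0)$ and $\omega_i(t)=w_i(t-1)$ for $t\geq 1$. These observations take values in standard Borel spaces. The sequences $\omega_i$ are independent across agents and have known laws $P_i$, with product $P$. We call the system *finite* if every $\omega_i$ takes finitely many values.

Given a control path $u\in\mathcal U^T$, the utility of agent $i$ is
$$v_i(\omega_i,u):=\sum_{t}F_{i,t}(x_i(t),u_i(t)).$$
We assume that $v_i(\cdot,u)$ is Borel and integrable. *Net utility* is utility plus money received from the ISO.

We write $h$ for a prefix of a control path, and $ha$ for its extension by $a\in\mathcal U$. A *control law* is a Borel kernel $\pi(u|\omega)$ such that the probability $\pi(h|\omega)$ of a prefix ending at time $t$ depends only on observations up to time $t$. Laws that agree almost surely are identified. The social welfare is
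$$W(\pi):=\mathbb E\sum_u\pi(u|\omega)\sum_i v_i(\omega_i,u),\qquad W^*:=\sup_\pi W(\pi).$$

In our mechanisms the agents submit sealed bids at each time. The ISO then draws and announces $u(t)$, and payments are made at the end. A pure strategy $s_i$ specifies each bid as a Borel function of the agent's observations and the past controls. We write $s_i(\omega_i,u)$ for the bids it makes along the path $u$, and similarly for a prefix.

**Definition 1.** A strategy is *strictly dominated* if some finite mixture of the agent's strategies has larger ex-ante expected net utility against every profile of the other agents. A *round* deletes all strictly dominated strategies from the game that remains.

**Definition 2.** A mechanism *guarantees welfare $w$ in $k$ rounds* if some profile survives $k$ rounds and every surviving profile has welfare at least $w$.

Two rounds correspond to agents who optimize against some belief about the others' strategies, and who believe that the others do the same. These beliefs need not be correct or agree with each other. They do not vary with the agent's own noise.

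## IV. The Limit of One Round of Dominance

**Example 1.** Let $N=T=2$. Write $d=u_1(0)=-u_2(0)$ and $e=u_1(1)=-u_2(1)$, with $d,e\in\{-1,0,1\}$. Agent 1 observes $\theta$ at time 0 and agent 2 observes $\phi$ at time 1, where $\theta$ and $\phi$ are independent uniform signs. The states at time 1 are $\theta|d|$ and $\phi|d|$, and the utilities are
$$v_1=\theta(d+2|d|e),\qquad v_2=-6X,\qquad X:=|d|(1-\phi e)\ge0 .$$
We have $|d|e=\phi(|d|-X)$, and $\phi$ is independent of $(\theta,d)$. Hence every control law satisfies
$$W\le \mathbb E[\theta d]-4\,\mathbb E[X]. \tag{1}$$
Thus $W^*=1$, attained by $d=\theta$ and $e=\phi$. No trade gives welfare 0.

The next theorem allows the ISO to randomize and to exchange private messages at any stage, including before $\theta$ is observed.

**Theorem 1.** *Consider a mechanism for Example 1 with finite expected payments, in which agent 1 has a best reply to every strategy of agent 2. For every strategy $s_2$ there is a strategy $s_1$, not strictly dominated, such that $(s_1,s_2)$ has welfare at most $0$.*

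*In particular, no finite mechanism guarantees positive welfare in one round. Moreover, if agent 1 has a dominant strategy and uses it, welfare is at most $0$.*

*Proof.* Let $s_2'$ follow $s_2$, except that when $d\ne0$ it acts as if it had observed $-d$ in place of $\phi$. Let $s_1$ be any best reply to $s_2'$. It is not strictly dominated, and a dominant strategy is one such choice.

Write $\mathbb E'$ for expectation under $(s_1,s_2')$. Agent 1 could instead feed $-\theta$ to $s_1$. This preserves the joint law of messages and controls, and hence its expected payment, while it reverses the sign of $\mathbb E'[v_1]$. Therefore $\mathbb E'[v_1]\ge0$.

Let $X':=|d|(1+de)$ in this run. Then $|d|e=-d+dX'$, so $v_1\le-\theta d+2X'$. It follows that
$$\mathbb E'[\theta d]\le2\,\mathbb E'[X'].$$

Now couple this run with the run of $(s_1,s_2)$, using the same observations and the same ISO randomness. The runs agree until $d$ is chosen, so $\mathbb E[\theta d]=\mathbb E'[\theta d]$. On the event $\phi=-d$ they agree throughout, and $X=X'$. Since $(d,X')$ is independent of $\phi$, we get $\mathbb E[X]\ge\frac12\mathbb E'[X']$. Substituting in (1) gives $W\le0$. ∎

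This confirms the conjecture of [1] for general systems when dominance is understood against arbitrary strategies. We show next that a second round removes the obstruction.

## V. The Proxy Mechanism

### A. A base mechanism with strict incentives

Define
$$H(\pi):=-\mathbb E\sum_u\pi(u|\omega)\log\pi(u|\omega),\qquad J(\pi):=W(\pi)+\eta H(\pi).$$
The entropy $H$ is strictly concave, and $0\le H\le T\log|\mathcal U|$. For $c\ge0$, let $\Lambda_c$ be the set of laws with $\pi(ha|\omega)\ge c\,\pi(h|\omega)$ for all $h$ and $a$. We select a target law $\pi$ in one of three ways.

**(A)** If utilities are bounded and there is a unique optimal law, let $\pi$ be that law, and set $c=\eta=0$.

**(B)** If the system is finite, let $\pi$ be the optimal law of largest entropy, and set $c=0$. The constant $\eta>0$ is chosen in Lemma 2.

**(C)** Given $\varepsilon>0$, choose $c\in(0,1/|\mathcal U|]$ with $\sup_{\Lambda_c}W\ge W^*-\varepsilon/2$. This is possible by mixing each decision with a uniform one and applying dominated convergence. Set $\eta=\varepsilon/(2T\log|\mathcal U|)$. The set $\Lambda_c$ is closed, bounded and convex in $L^2$, and $J$ is continuous and strictly concave on it. Let $\pi$ be the unique maximizer. Then $W(\pi)\ge W^*-\varepsilon$.

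An agent cannot be given a strict incentive to reveal information that the ISO never uses. We therefore ask only for the effect of its observations on the control. For a nonempty prefix $h$, let
$$z_i^h(\omega_i):=\pi(h|\omega_i,\cdot)\in L^2(P_{-i}).$$
This is a Borel map into a separable Hilbert space. It depends only on observations made by the last time in $h$.

**Lemma 1.** *There is a Borel function $f^h$ with values in $[0,1]$ such that $\pi(h|\omega)=f^h(z_1^h(\omega_1),\dots,z_N^h(\omega_N))$ almost surely.*

*Proof.* Let $E_i$ be conditional expectation given $z_i^h$, acting on the $i$-th factor of $L^2(P)=\bigotimes_jL^2(P_j)$. As an $L^2(P_{-i})$-valued function of $\omega_i$, the function $\pi(h|\cdot)$ is $z_i^h$ itself, so $E_i$ fixes it. Hence $E_1\cdots E_N$ fixes it. By independence, this product is conditional expectation given $(z_1^h,\dots,z_N^h)$. ∎

*Bids and controls.* At time $t$, after the prefix $h$, agent $i$ bids a vector $m_i(t)=(m_i^a)_{a\in\mathcal U}$ with entries in $L^2(P_{-i})$. The truthful strategy $s_i^*$ bids $(z_i^{ha}(\omega_i))_a$. In case (B), bids are restricted to the finitely many vectors that are truthful for some $\omega_i$ and $h$.

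The ISO draws $u(t)=a$ with probability proportional to $f^{ha}(m_1^a,\dots,m_N^a)$. If these probabilities are undefined, or one of them is below $c$, it draws uniformly. Let $\rho(h|m)$ be the resulting probability of $h$ given the bid sequences $m$. By Lemma 1 and induction on time, truthful bidding produces the law $\pi$.

*Payments.* Let $\zeta_i^h(m_i)\in L^2(P_{-i})$ be the function
$$\omega_{-i}\mapsto\rho\big(h\,|\,m_i,s^*_{-i}(\omega_{-i},h)\big).$$
We call $(m_i,u)$ *consistent* if $m_i(t)=(\zeta_i^{ha}(m_i))_a$ for every $t$, where $h$ is the part of $u$ before time $t$. Define the expected utility of the others by
$$y_i(m_i,u):=\frac{\int\zeta_i^u(m_i)\sum_{j\ne i}v_j(\omega_j,u)\,dP_{-i}}{\int\zeta_i^u(m_i)\,dP_{-i}},$$
with $0/0:=0$. The *reward* of agent $i$ is
$$r_i(m,u):=K+y_i(m_i,u)-\eta\log\rho(u|m)-\mathbf 1\{(m_i,u)\text{ is inconsistent}\}.$$

In cases (A) and (B) we take $K=1+\sum_j\sup|v_j|$, so that $v_i+r_i\ge0$. In case (C) we take $K=0$. There $\rho\ge c^T$, so $r_i$ is bounded.

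**Definition 3.** A strategy is *faithful* if, against truthful opponents, its bids are almost surely truthful.

**Lemma 2.** *With $\eta$ small enough in case (B), the strategies that maximize $\mathbb E[v_i+r_i]$ against truthful opponents are exactly the faithful ones.*

*Proof.* A strategy $s$ of agent $i$ induces the law
$$\pi^s(u|\omega):=\rho\big(u\,|\,s(\omega_i,u),s^*_{-i}(\omega_{-i},u)\big),$$
which lies in $\Lambda_c$. Integrating first over $\omega_{-i}$ gives $\mathbb E[y_i]=\mathbb E\sum_{j\ne i}v_j$. Also $\mathbb E[-\log\rho]=H(\pi^s)$. Hence
$$\mathbb E[v_i+r_i]=K+J(\pi^s)-\mathbb P(\text{inconsistent}). \tag{2}$$

We claim that $J(\pi^s)\le J(\pi)$, with equality only if $\pi^s=\pi$. In cases (A) and (C), this is the definition of $\pi$. In case (B) there are finitely many strategies, and the laws $\pi^s$ do not depend on $\eta$. Choose $\eta>0$ so that $\eta T\log|\mathcal U|$ is smaller than every positive value of $W^*-W(\pi^s)$, over all agents and strategies. This handles suboptimal $\pi^s$. For optimal $\pi^s$, the claim holds because $\pi$ is the unique optimal law of largest entropy.

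Suppose now that $\pi^s=\pi$. By Fubini's theorem,
$$\zeta_i^h(s(\omega_i,h))=z_i^h(\omega_i)\quad\text{for all }h\text{ and almost all }\omega_i.$$
Almost surely, then, the bids of $s$ are consistent if and only if they are truthful. So (2) attains its upper bound $K+J(\pi)$ exactly when $s$ is faithful. ∎

### B. Estimating the value of a lie

To *replace agent $i$ by a proxy*, the ISO secretly draws an independent sequence $\tilde\omega_i\sim P_i$. It uses the bids $s_i^*(\tilde\omega_i,\cdot)$ in place of the agent's own, both in the control rule and in the other agents' payments. If the others bid $m_{-i}$ along $u$, that path then has probability
$$\bar\rho_i(u|m_{-i}):=\int\rho\big(u\,|\,s_i^*(\omega_i,u),m_{-i}\big)\,dP_i(\omega_i).$$

A lie might reach a path that the proxy cannot reach, and we fine such paths. The *base mechanism* pays agent $i$ the amount $r_i$ if $\bar\rho_i(u|m_{-i})>0$, and $-K$ otherwise.

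Let $\sigma$ be a profile of base strategies of the other agents, possibly drawn at random independently of $\omega$. Let $U_i(s,\sigma)$ be the expected net utility of strategy $s$, and let $U_i^*:=U_i(s_i^*,s_{-i}^*)$. Define
$$\tilde U_i(s,\sigma):=\mathbb E\big[(v_i+r_i)\mathbf 1\{\bar\rho_i>0\}\big],\qquad \ell_i(s):=U_i^*-\tilde U_i(s,s^*_{-i}).$$
When $\bar\rho_i(u|m_{-i})>0$, the ISO can compute
$$R_i^s(m_{-i},u):=\frac{\int\rho\big(u|s(\omega_i,u),m_{-i}\big)\,\big[v_i(\omega_i,u)+r_i(s(\omega_i,u),m_{-i},u)\big]\,dP_i(\omega_i)}{\bar\rho_i(u|m_{-i})},$$
with $0\log0=0$. This does not require knowledge of $\sigma$.

**Lemma 3.** *For all $s$ and $\sigma$, the following hold.*

1. *$U_i(s,\sigma)\le\tilde U_i(s,\sigma)$, with equality for $s=s_i^*$.*
2. *If agent $i$ is replaced by a proxy, then $\mathbb E[R_i^s]=\tilde U_i(s,\sigma)$.*
3. *If $s$ is unfaithful, then $\ell_i(s)>0$.*
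4. *If every agent is either faithful or replaced by a proxy, then bids and controls have the same law as in truthful play. Each faithful agent $j$ obtains $U_j^*$.*

*Proof.* By averaging, we may take $\sigma$ to be pure. Fix $\omega_{-i}$, and suppose that agent $i$ is truthful or replaced by a proxy. Then the path $u$ has probability $\bar\rho_i(u|\sigma(\omega_{-i},u))$.

1) In case (C), the event $\bar\rho_i=0$ is empty. In the other cases, net utility on this event is $v_i-K\le0$. By the preceding observation, the event is null when $s=s_i^*$.

2) The probability of $u$ cancels the denominator of $R_i^s$. Summing the numerator over paths with $\bar\rho_i>0$, and integrating over $\omega_{-i}$, gives $\tilde U_i(s,\sigma)$.

3) We have $\tilde U_i\le\mathbb E[v_i+r_i]$, because either $v_i+r_i\ge0$ or the indicator is identically one. Equality holds for $s_i^*$. Now apply Lemma 2.

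4) Take the real noise of each faithful agent and the simulated noise of each proxy. Together they have law $P$. Consider truthful play with these noises and the same ISO randomness. Almost surely, each faithful strategy prescribes the truthful bid at every time in that run. By induction on time, the two runs coincide. ∎

### C. Systems with general noise

We now add a day-ahead stage, held before any $\omega_i(0)$ is observed. If initial states are public, it can be merged with time 0.

In the *Proxy Mechanism*, each agent either stays silent at this stage or submits a sealed *ticket* naming an unfaithful base strategy $s$. A silent agent takes part in the base mechanism. An agent with a ticket is replaced by a proxy and is paid
$$R_i^s(m_{-i},u)-\int v_i(\omega_i,u)\,dP_i(\omega_i)+\tfrac12\ell_i(s). \tag{3}$$

**Theorem 2.** *In the Proxy Mechanism, the strategies that survive two rounds are exactly those that stay silent and are faithful. Consequently, for the systems of Section III with a day-ahead stage:*

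1. *for every $\varepsilon>0$, welfare $W^*-\varepsilon$ can be guaranteed in two rounds;*
2. *if utilities are bounded and there is a unique optimal law, welfare $W^*$ can be guaranteed in two rounds.*

*Proof.* Any profile of the other agents, with or without tickets, acts on agent $i$ as a random profile $\sigma$ of base strategies. If agent $i$ submits a ticket, the control path is independent of its real noise. The integral in (3) therefore cancels its expected utility. By parts 1 to 3 of Lemma 3, the ticket $s$ has expected net utility
$$\tilde U_i(s,\sigma)+\tfrac12\ell_i(s)>U_i(s,\sigma).$$
Staying silent and playing an unfaithful $s$ is thus strictly dominated, and is deleted in the first round.

Against truthful opponents, a faithful strategy earns $U_i^*$, an unfaithful $s$ earns at most $U_i^*-\ell_i(s)$, and the ticket $s$ earns $U_i^*-\frac12\ell_i(s)$. Silent faithful strategies are therefore best replies to truthful play, and are never deleted.

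After the first round, every agent is faithful or is replaced by a proxy. By part 4 of Lemma 3, against every remaining profile a silent faithful strategy earns $U_i^*$ and the ticket $s$ earns $U_i^*-\frac12\ell_i(s)$. All remaining tickets are deleted in the second round.

The surviving profiles produce the law $\pi$. Cases (C) and (A) give the two conclusions. ∎

Part 1 extends to continuous controls whenever finite grids approximate the optimal welfare. This holds for a compact control set with bounded utilities that are continuous in $u$, by rounding and dominated convergence. It also holds for the LQG model of [1], where the optimal control is square integrable and welfare is continuous in mean square.

### D. Finite systems with unknown system parameters

Suppose now that agents observe $\omega_i(0)$ before sending any message. This observation may include their dynamics, utility functions and noise statistics.

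An agent might now request a proxy only for certain values of $\omega_i(0)$, which would bias the bids that others face. To prevent this, we sell the *probability* of replacement at a steeply increasing price. All values of $\omega_i(0)$ then buy nearly the same probability.

**Theorem 3.** *Every finite system has a finite mechanism, with no message before $\omega_i(0)$ is observed, that guarantees welfare $W^*$ in two rounds. In every surviving profile, bids are almost surely truthful and no proxy is used.*

*Proof.* Use the base mechanism of case (B). For each unfaithful strategy $s$, define a bet
$$b_i^s:=R_i^s-R_i^{s_i^*}+\tfrac12\ell_i(s).$$
An agent with no unfaithful strategy needs no bet and simply plays the base mechanism. Let $\delta>0$ be the smallest of the finitely many numbers $\frac12\ell_i(s)$.

Let $\beta_i(s,\sigma)$ be the expectation of $b_i^s$ when agent $i$ is replaced by a proxy. Lemma 3 gives
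$$\beta_i(s,s^*_{-i})\le-\delta, \tag{4}$$
$$U_i(s,\sigma)\ge U_i(s_i^*,\sigma)\ \Longrightarrow\ \beta_i(s,\sigma)\ge\delta. \tag{5}$$

Let $G$ bound all $|b_i^s|$. Let $D>0$ be such that $D/2$ bounds all utilities and all realized base net utilities in absolute value. Choose an integer $L>2NG/\delta$, and set $B:=5DL/\delta$.

*The mechanism.* With its first bid, agent $i$ submits a sealed pair $(k,s)$, where $k\in\{0,\dots,L\}$ and $s$ is unfaithful. It pays the fee $3D(1+\dots+k)/L$. With probability $k/L$, it is secretly replaced by a proxy and paid $Bb_i^s$. Otherwise it takes part in the base mechanism.

In a finite game, a strategy is not strictly dominated if and only if it is a best reply to some probability distribution over the opponents' profiles [20]. Such a distribution induces a random base profile $\sigma$. We first describe an arbitrary best reply.

*Best replies.* An ex-ante best reply is optimal for each initial observation $\theta$ of positive probability. Let $V(\theta)$ be the largest conditional expected net utility in the base mechanism. Let $\bar V(\theta)$ be the conditional expected utility under replacement. Put
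$$\Delta(\theta):=\bar V(\theta)-V(\theta),\qquad\beta^*:=\max_s\beta_i(s,\sigma).$$
Then $|\Delta(\theta)|\le D$. The value of a bet does not depend on $\theta$, since the proxy run is independent of $\omega_i$. The chosen $k(\theta)$ therefore maximizes
$$V(\theta)+\frac1L\sum_{l=1}^{k}\big(B\beta^*+\Delta(\theta)-3Dl\big).$$
If $k(\theta)<L$, the agent's own bids must attain $V(\theta)$. Three facts follow.

(i) *If $\beta^*\ge\delta$ then $k\equiv L$, and if $\beta^*\le0$ then $k\equiv0$.* Every summand is positive in the first case and negative in the second.

(ii) *The values $k(\theta)$ differ by at most one.* Suppose that $k(\theta)\ge k(\theta')+2$. Optimality gives
$$B\beta^*+\Delta(\theta)\ge3D(k(\theta')+2),\qquad B\beta^*+\Delta(\theta')\le3D(k(\theta')+1).$$
Subtracting gives $2D\ge3D$, a contradiction.

(iii) *The bids that can take effect are those of a faithful strategy.* Let $s'$ follow the best reply when $k(\theta)<L$, and follow $s_i^*$ otherwise. Then $U_i(s',\sigma)\ge U_i(s_i^*,\sigma)$. If $s'$ were unfaithful, (5) and (i) would give $k\equiv L$. Then $s'=s_i^*$, a contradiction.

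*The first round.* Consider a surviving strategy, and let $\bar k:=\max_\theta k(\theta)$. Realize replacement as the event $\xi\le k(\theta)/L$, with $\xi$ uniform on $[0,1]$. By (ii), this differs from the event $\xi\le\bar k/L$ with probability at most $1/L$. The latter event is independent of $\omega_i$. By (iii), the strategy therefore agrees, except with probability at most $1/L$, with an independent random choice between a proxy and a faithful strategy.

*The second round.* A survivor is a best reply, among first-round survivors, to a belief supported on first-round survivors. It is also a best reply among all strategies, because unrestricted best replies survive the first round.

Under such a belief, replace agent $i$ by a proxy. By the preceding step and part 4 of Lemma 3, bids and controls can be coupled with those of truthful play, except with probability at most $N/L$. Hence (4) gives
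$$\beta^*\le-\delta+2GN/L<0.$$
By (i) and (iii), the survivor has $k\equiv0$ and is faithful. Survivors exist because the game is finite, and they produce the optimal law $\pi$. ∎

Theorems 1 and 3 together give the exact number of rounds.

**Corollary 1.** *Two is the smallest number of rounds in which finite mechanisms can guarantee optimal welfare for all finite systems.*

### E. Budget balance and individual rationality

Suppose that $0\in\mathcal U$, and let $n_i:=\mathbb E\,v_i(\omega_i,0)$ be the utility of not trading. Suppose also that $W(\pi)\ge\sum_jn_j$, which is automatic when $\pi$ is optimal.

Adding a constant to an agent's payment does not affect dominance, and all surviving profiles have the same law of play. The ISO can therefore choose constants that give agent $i$ the expected net utility
$$n_i+\frac1N\Big(W(\pi)-\sum_jn_j\Big).$$
Expected payments then sum to zero, and every agent weakly prefers participation to no trade. Both properties hold ex ante at every surviving profile, without the market power balance condition of [1].

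## VI. Concluding Remarks

For finite stochastic dynamic systems with independent agents, dominant strategies may yield no gain from trade, while two rounds of dominance can always yield the optimum. With a day-ahead message, the positive result extends to general noises: approximately for integrable utilities, and exactly for bounded utilities with a unique optimal law. Linear dynamics and quadratic utilities play no part in the argument.

These are existence results. The message sets are large, and the payments that follow a ticket or a bet can be exponentially large in the horizon. It would be useful to know whether such payments are unavoidable. We also leave open exact optimality with continuous controls, correlated agents, and the number of rounds needed when an agent's belief about the others may depend on its own noise.
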